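# THE COST OF EXACT CROSS-VALIDATION AND ITS RELATIONSHIP TO THE CAPACITY OF LEARNING MACHINES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Statistical learning theory, Cross-validation, Empirical risk minimization, Vapnik–Chervonenkis dimension, Oracle complexity, Group testing.

**Abstract:** A Vapnik bound needs one training of a learning machine, while $n$-fold cross-validation appears to need $n$. We ask how many trainings are really needed to obtain the *exact* cross-validation result, when the machine is a black box minimizing the empirical risk. For classification with Vapnik–Chervonenkis dimension $h$, we prove that $h^2$ trainings, up to logarithmic factors, suffice for every $n$ and every distribution. The exponent 2 cannot be lowered.

If no wrong answer is tolerated, leave-one-out still needs at most about $h^2$ trainings, whereas $\sqrt I$-fold cross-validation on $I$ points can need order $\sqrt I$, even for two functions. For regression estimation, order $n$ trainings can be necessary.

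## 1 INTRODUCTION AND NOTATION

Klęsk (2011) studies what can be said about the result $C$ of $n$-fold cross-validation without performing it. His motivation is that Structural Risk Minimization (SRM) trains once per complexity, and cross-validation $n$ times. He gives an interval around the Vapnik bound in which $C$ should lie.

We ask whether the factor $n$ is real: **how many trainings does it take to know $C$ exactly?** The answer turns out to be governed by the capacity that appears in the Vapnik bound.

Existing shortcuts use the inner structure of the machine. Closed formulas are known for least squares and some density estimators (Arlot and Celisse, 2010, Section 9). For convex regularized learning, some folds can be screened out (Suzuki et al., 2014). For smooth losses, fold models can be approximated by linearization (Giordano et al., 2019). Closest to our question is TreeCV (Joulani et al., 2015), which approximates $C$ at $O(\ln n)$ times the cost of one training, provided that the learner is stable and can be updated incrementally.

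Our results differ from these as follows:

- We obtain $C$ itself rather than an approximation.
- We assume no smoothness, convexity, margin condition or update rule. We do assume exact minimization, with ties broken in a fixed order.
- We prove lower bounds against all adaptive randomized procedures.

We know of no earlier general method in this setting that uses $o(n)$ trainings.

Our procedures are forms of group testing (Dorfman, 1943). Their analysis needs stability estimates for empirical risk minimization, which we prove as tools. For related estimates see (Kearns and Ron, 1999; Caponnetto and Rakhlin, 2006; Rubinstein and Simma, 2012).

### 1.1 Notation Related to Statistical Learning Theory

- The data $z_1,\dots,z_I$ are i.i.d. from an arbitrary distribution, unless we say that they are fixed. We write $[I]=\{1,\dots,I\}$.
- We identify a model with its error function $g=Q(\cdot,\omega)$ and denote the set of these by $\mathcal F$. In classification $g$ has values in $\{0,1\}$. The true and empirical risks are $R(g)$ and $R_{\rm emp}(g)$.
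- The set $\mathcal F$ has a fixed order. Given nonnegative integer weights $w_i$, the function $g$ *beats* $g'$ if $\sum_i w_ig(z_i)<\sum_i w_ig'(z_i)$, or if the sums are equal and $g$ comes earlier.
- A *training* takes weights and returns the function that beats all others. Training on a subset means using weights 0 and 1.
- The model trained on all the data is $f$. A training raises an *alarm* if it returns a function other than $f$. A point $i$ is *correct* if $f(z_i)=0$.
- The letter $c$ denotes positive universal constants, which may change between occurrences.

For indicator functions the following monotonicity is immediate.

**(M)** A returned function is still returned after raising weights where it makes no error and lowering weights where it errs.

### 1.2 Notation Related to Cross-validation

Let $n\ge2$ divide $I$, and put $m=I/n$. The test sets $T_1,\dots,T_n$ have size $m$ and are independent of the data. We treat two schemes. In the *non-stratified* scheme of Klęsk they are independent uniform subsets of $[I]$. In the *classical* scheme they form a uniform random partition. Leave-one-out is the classical scheme with $n=I$.

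With $f_a$ the model trained on $[I]\setminus T_a$,
$$C=\frac1I\sum_{a=1}^n\sum_{i\in T_a}f_a(z_i).$$

A *procedure* sees the data and the test sets, may toss coins, and accesses $\mathcal F$ only by trainings. Its *cost* is the number of trainings. It is *infallible* if it outputs $C$ with probability one for every $\mathcal F$, every data set and every choice of test sets.

## 2 THE COST FOR A FINITE SET OF FUNCTIONS

### 2.1 Classification Learning Task

Let $\mathcal F$ consist of at most $N$ indicator functions, $N\ge2$. Put $\Lambda=\ln(NI)$ and let $0<\eta<1/2$.

**Theorem 1.** *For every $n$ there is a procedure, training only on subsets of the data, with the following properties.*

1. *For every fixed data set, it finds $f_1,\dots,f_n$, and hence $C$, with probability at least $1-\eta$ over the test sets and its coins.*
2. *For i.i.d. data, with probability at least $1-\eta$, its cost is at most*
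$$c\,\eta^{-2}\Lambda^2\ln^2 I\,\ln(n/\eta).\tag{1}$$

**Theorem 2.** *For leave-one-out there is an infallible procedure whose cost is at most $c\,\eta^{-3}\Lambda^2\ln^3I$ with probability at least $1-\eta$.*

**Theorem 3.** *For every $n$ there is a deterministic infallible procedure with expected cost at most $c\sqrt{I\ln N}\,\ln n$.*

**Remark 1.** None of the procedures needs to know $N$ or the distribution.

**Remark 2.** Let $\varepsilon=\sqrt{(\ln N-\ln\eta)/(2I)}$ be the confidence term of the Vapnik bound, with $\eta$ fixed. Up to logarithmic factors, the cost is $(I\varepsilon^2)^2$ in Theorems 1 and 2, and $I\varepsilon$ in Theorem 3.

We prove Theorem 3 first, because its lemma is needed later.

**Lemma 1.** *Fix a set $U$ of $j$ indices, and train with the correct points of $U$ deleted. If there is no alarm, then training on $[I]\setminus T$ returns $f$ for every $T\subset U$. The probability of an alarm is at most $cj\sqrt{\ln N/I}$.*

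*Proof.* The first claim follows from (M). For the second we may assume $j\le\sqrt I$.

Let $A\subset U$. By (M), the following two events coincide:

- There is no alarm, and $A$ is the set of errors of $f$ in $U$.
- The model trained on $([I]\setminus U)\cup A$ errs everywhere on $A$ and nowhere on $U\setminus A$.

Let $g_t$ be the model trained on the first $I-j+t$ points, and $b_t$ its number of training errors. Write $(b)_t$ for the falling factorial. Exchangeability gives
$$P(\text{no alarm})=\sum_{t=0}^j\binom jt E\left[\frac{(b_t)_t}{(I-j+t)_t}\,(1-R(g_t))^{j-t}\right].$$

Put $b=b_j$ and $\Delta=\max_g|R(g)-R_{\rm emp}(g)|$. Since $b-j\le b_t\le b$, the fraction is at least $((b-2j)_+/I)^t$, and $R(g_t)\le(b+j)/I+\Delta$. By the binomial theorem,
$$P(\text{no alarm})\ge E\,(1-3j/I-\Delta)_+^j\ge1-j(3j/I+E\Delta).$$
Finally, $E\Delta\le\sqrt{\ln(2N)/(2I)}$. □

*Proof of Theorem 3.* Place the folds at the leaves of a balanced binary tree. Find $f$ and start at the root. At a node, apply the test of Lemma 1 to the union of its test sets. If there is no alarm, all its folds have the model $f$. Otherwise visit both children or, at a leaf, train that fold.

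Each alarm causes at most two further trainings. On each of the $O(\ln n)$ levels the sizes of the unions add up to at most $I$. Hence each level has at most $c\sqrt{I\ln N}$ alarms in expectation. □

Theorems 1 and 2 need three more lemmas. The first says that a victory is likely to survive further random deletions, however narrow it was.

**Lemma 2.** *Let $g$ beat $g'$ on a fixed set $W$. Let $W'\subset W$ be random, with a permutation-invariant law under which each point is kept with probability $q$. Then $g$ beats $g'$ on $W'$ with probability at least $q/2$.*

*Proof.* Put $\xi_i=g'(z_i)-g(z_i)\in\{-1,0,1\}$. The event is $\sum_{W'}\xi_i\ge\tau$, where $\tau=0$ if $g$ comes earlier and $\tau=1$ otherwise. Replace some entries $1$ by $0$ so that $\sum_W\xi_i=\tau$. This only shrinks the event.

If $\tau=0$, the sum over $W'$ is symmetric about zero. If $\tau=1$, single out one entry $1$. It is kept with probability $q$, and given this, the rest of the sum is symmetric. □

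Call a point *pivotal* if deleting it alone changes the trained model. Let $\Sigma$ be the number of pivotal points.

Let $f^{-i}$ be the model trained without a pivotal point $i$. The deletion reverses the comparison of $f$ with $f^{-i}$, so
$$f(z_i)=0,\qquad f^{-i}(z_i)=1.\tag{2}$$
Deleting any other correct point on which $f^{-i}$ errs reverses the same comparison. Therefore:

**(P)** Every correct point on which $f^{-i}$ errs is pivotal.

Since $f^{-i}$ makes at least as many errors as $f$, the two differ on at most $2\Sigma$ data points.

**Lemma 3.** *For an i.i.d. sample of any size $J\le I$ and any $r>0$, we have $P(\Sigma\ge r)\le c\Lambda/\sqrt r$. Consequently $E\sqrt\Sigma\le c\Lambda\ln I$.*

*Proof.* Here $f$ and $f^{-i}$ refer to the sample of size $J$. We may assume $\Lambda\le r\le J$. Put $\delta(g,g')=J\,P(g(z)\ne g'(z))$.

By Bernstein's inequality, there is an event $\mathcal E$ of probability at least $1-I^{-2}$ on which all pairs satisfy
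$$\Big|\sum_i(g-g')(z_i)-J(R(g)-R(g'))\Big|\le c\big(\sqrt{\Lambda\,\delta(g,g')}+\Lambda\big),\tag{3}$$
$$\delta(g,g')\le2\,\#\{i:g(z_i)\ne g'(z_i)\}+c\Lambda.\tag{4}$$

We compare each function with a local average, using weights as in the exponential mechanism (McSherry and Talwar, 2007):
$$\kappa(g,g')=\frac{e^{-\delta(g,g')/r}}{\sum_{g''}e^{-\delta(g,g'')/r}},\qquad\psi_g=g-\sum_{g'}\kappa(g,g')\,g'.$$
The denominator is at least 1, and the entropy of $\kappa(g,\cdot)$ is at most $\ln N$. Hence
$$\sum_{g'}\kappa(g,g')\,\delta(g,g')\le r\Lambda.\tag{5}$$
Extending $R$ linearly, we get $J|R(\psi_g)|\le\min(J,r\Lambda)\le\sqrt{Jr\Lambda}$.

Consider
$$\Psi=\sum_i\big[\psi_{f^{-i}}(z_i)-\psi_f(z_i)\big].$$
Non-pivotal points contribute zero. By (2) and the triangle inequality for $\delta$, a pivotal point contributes
$$\sum_{g'}\big[\kappa(f^{-i},g')(1-g'(z_i))+\kappa(f,g')g'(z_i)\big]\ge\sum_{g'}\min\{\kappa(f^{-i},g'),\kappa(f,g')\}\ge e^{-2\delta(f,f^{-i})/r}.$$
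Thus $\Psi\ge0$. On $\mathcal E\cap\{r\le\Sigma<2r\}$, inequality (4) gives $\delta(f,f^{-i})\le cr$, so $\Psi\ge r/c$ there.

Since $z_i$ is independent of $f^{-i}$,
$$E\Psi=J\,E\big[R(\psi_{f^{-1}})-R(\psi_f)\big]+E\Big[JR(\psi_f)-\sum_i\psi_f(z_i)\Big].$$
The first term is at most $2\sqrt{Jr\Lambda}\,P(f^{-1}\ne f)\le c\Lambda\sqrt r$, by Lemma 1 with $j=1$. The second is at most $c\Lambda\sqrt r+2J/I^2$, by (3), (5) and Jensen's inequality.

Markov's inequality gives $P(\mathcal E,\ r\le\Sigma<2r)\le c\Lambda/\sqrt r$. Summing over $r,2r,4r,\dots$ and adding $I^{-2}$ proves the tail bound. Integrating it up to $I$ bounds $E\sqrt\Sigma$. □

Let $\iota(p)$ be the probability, given the data, of an alarm when each point is deleted independently with probability $p$.

**Lemma 4.** *For $p\le1/2$ we have $E\,\iota(p)\le c\sqrt p\,\Lambda\ln I$. Deleting a fixed set of $j\le I/4$ points raises an alarm with probability at most $c\sqrt{j/I}\,\Lambda\ln I$.*

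*Proof.* We first derive an isoperimetric inequality of the type of Talagrand (1993), by the semigroup method (see Bobkov and Götze, 1999).

Fix the data and let $\sigma\in\{0,1\}^I$ mark the kept points. Colour $\mathcal F$ with colours 0 and 1, and let $F(\sigma)$ be the colour of the trained model. Let $D_iF$ be the value of $F$ at $\sigma_i=1$ minus its value at $\sigma_i=0$.

Let $M_\lambda$ average over the vector $\sigma'$ obtained by resampling each coordinate independently with probability $1-\lambda$. Expansion in the product orthonormal basis gives
$$\operatorname{Var}F=p(1-p)\int_0^1\sum_iE[D_iF\cdot M_\lambda D_iF]\,d\lambda=p\int_0^1E\sum_i\sigma_i\,D_iF\cdot M_\lambda D_iF\,d\lambda.$$
The second equality holds because $D_iF\cdot M_\lambda D_iF$ does not depend on $\sigma_i$.

Given $\sigma$, the $\sigma'_i$ are independent with variances $v_i\ge(1-\lambda)p(1-p)$, and $\operatorname{Cov}(F(\sigma'),\sigma_i')=v_iM_\lambda D_iF(\sigma)$. Bessel's inequality gives $\sum_iv_i(M_\lambda D_iF)^2\le1/4$. Also $\sum_i\sigma_i(D_iF)^2$ is at most the number $\Sigma(\sigma)$ of pivotal points of the kept sample. By Cauchy–Schwarz,
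$$\operatorname{Var}F\le\sqrt{p/(1-p)}\;E_\sigma\sqrt{\Sigma(\sigma)}.\tag{6}$$

Let $\pi_g$ be the probability that $g$ is returned. Averaged over all colourings, the left side of (6) equals $\frac14\sum_g\pi_g(1-\pi_g)$. For $g\ne f$, Lemma 2 gives $1-\pi_g\ge1/4$, so this average is at least $\iota(p)/16$. Now average over the data and use Lemma 3.

For the second claim, let $\theta(j)$ be the probability in question. Lemma 2 gives $\theta(j')\ge\theta(j)/8$ for $j\le j'\le3I/4$. Take $j'$ binomial with parameters $I$ and $j/I$. An integer mean of a binomial law is a median, and $P(j'>3I/4)\le1/3$. So $j'$ is in the required range with probability at least $1/6$, and $E\,\iota(j/I)=E\,\theta(j')\ge\theta(j)/48$. □

*Proof of Theorem 1.* Put $\ell=\lceil50\ln(2n^2/\eta)\rceil$. Find $f$, and perform the following stage for $k=\ell,2\ell,4\ell,\dots$

1. If $k\ell>n$, train all folds and stop. Otherwise put $s=\lfloor n/k\rfloor$.
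2. Perform $\ell$ independent rounds. In a round, arrange the folds on a circle in random order, and cover it by $\lceil n/s\rceil\le2k$ fixed arcs of $s$ positions. For each arc, train with all its test sets deleted. A fold scores a point if the first arc containing it raises an alarm.
3. A fold with at least $\ell/4$ points is a *suspect*. If there are at most $10k$ suspects, train them, assign $f$ to all other folds, and stop.

Let $G$ be a uniform set of $s$ folds. Given the data and test sets, let $\rho$ be the probability that deleting $G$ raises an alarm, and $\rho_a$ the same probability given $a\in G$. The score of fold $a$ is binomial with parameters $\ell$ and $\rho_a$. For the analysis, imagine that every stage with $k\ell\le n$ is performed.

*Correctness.* Fix the data, a stage, and a test set $T_a$ with $f_a\ne f$. For a set $H$ of $s-1$ other folds, let $\zeta_H$ indicate that $f_a$ beats $f$ after deleting $T_a$ and the test sets of $H$. Each point outside $T_a$ survives with probability at least $1-(s-1)/(n-1)\ge1-1/k\ge0.9$. Lemma 2 gives $E\zeta_H\ge0.45$.

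For disjoint $H_1,\dots,H_k$ and $\lambda>0$,
$$E\prod_je^{-\lambda\zeta_{H_j}}\le\prod_jEe^{-\lambda\zeta_{H_j}}.\tag{7}$$
In the non-stratified scheme this follows from independence. In the classical scheme, the factors are nonnegative increasing functions of disjoint blocks of a uniform permutation of the numbers $f(z_i)-f_a(z_i)$, $i\notin T_a$. Such functions satisfy (7), because permutation distributions are negatively associated (Joag-Dev and Proschan, 1983).

Since $k(s-1)\le n-1$, the mean $\bar\zeta$ over all $H$ is an average of means over $k$ disjoint sets. As in Hoeffding's (1963) treatment of U-statistics, Jensen's inequality, (7) and Hoeffding's lemma give
$$P(\bar\zeta\le0.35)\le e^{-k/50}.$$
Otherwise $\rho_a\ge\bar\zeta>0.35$, and $a$ fails to be a suspect with probability at most $e^{-\ell/50}$. There are $n$ folds and at most $n$ stages, so the probability of any mistake is at most $2n^2e^{-\ell/50}\le\eta$.

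*Cost.* Let $k$ be the first stage value that is at least $c_1\eta^{-2}\Lambda^2\ln^2I$, with $c_1$ a large constant. Stopping by this stage costs $O(k\ell)$, which is within (1). So we may assume $k\ell\le n$.

A group deletes at most $I/k$ points. Lemma 4 gives $E\rho\le\eta/40$, so $\rho\le0.05$ with probability at least $1-\eta/2$. Assume this holds.

Put $\mathcal B=\{a:\rho_a>0.15\}$ and $Y=|G\cap\mathcal B|$. Then $Y$ is hypergeometric, with mean $\mu=s|\mathcal B|/n$ and variance at most $\mu$. Therefore
$$0.15\,\mu\le E[Y\mathbf 1_{\rm alarm}]\le\rho\mu+\sqrt{\rho\mu}\le0.05\,\mu+\sqrt{0.05\,\mu}.$$
This gives $\mu\le5$, so $|\mathcal B|\le10k$. Except with probability $ne^{-\ell/50}\le\eta/2$, all suspects lie in $\mathcal B$, and the procedure stops. □

For Theorem 2, the idea is to give large weights to points already proved non-pivotal. This suppresses false alarms and, by (P), cannot hide a pivotal point. A similar locking of known labels is used in selective sampling (Cohn et al., 1994).

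*Proof of Theorem 2.* By (2), $C=R_{\rm emp}(f)+\Sigma/I$, so it suffices to find the pivotal points.

Find $f$ and give the correct points independent uniform labels in $[0,1)$. Start with $Z=\emptyset$. Examine dyadic intervals depth-first, left before right, beginning with $[0,1)$. If the set $U$ of points labelled in an interval is nonempty, train with weight $0$ on $U$, weight $I+1$ on $Z$, and weight $1$ elsewhere.

- If there is no alarm, add $U$ to $Z$.
- If there is an alarm and $|U|=1$, declare that point pivotal.
- If there is an alarm and $|U|>1$, examine both halves.

*Infallibility.* Suppose inductively that $Z$ has no pivotal point. If $i\in U$ is pivotal, then $f^{-i}$ makes no error on $Z$, by (P). Deleting the other points of $U$ can only help it against $f$, so there is an alarm. If $U$ is a single non-pivotal point, there is no alarm, by (M). Thus every decision is right.

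*Cost.* Fix the data. When $[\alpha,\alpha+p)$ is examined, $Z$ consists of all non-pivotal correct points with labels below $\alpha$. This description defines an alarm for every dyadic interval, examined or not. The cost is at most 2 plus twice the number of intervals that contain at least two points and raise an alarm.

Suppose $p_0\le1/2$ satisfies $\iota(p_0)\le1/32$. Fix an interval with $\alpha>0$, and put
$$r=\Sigma+5\Lambda/\alpha,\qquad q=\min(p_0,1/r).$$
Call $g$ *near* if it errs on at most $r$ correct points. Except with probability $N(1-\alpha)^{5\Lambda/\alpha}\le I^{-5}$, every function with no error on $Z$ is near.

A function returned in an alarm makes no error on $Z$, because the weighted error of $f$ is at most $I$. It therefore beats $f$ on $[I]\setminus U$. So the alarm probability is at most $\beta(p)+I^{-5}$, where $\beta(p)$ is the probability that some near function beats $f$ after each *correct* point is deleted independently with probability $p$.

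Since $f$ is a minimizer, a near function repairs at most $r$ errors of $f$. Deleting errors of $f$ at rate $q$ spares all of these with probability at least $(1-1/r)^r\ge1/4$. Together with Lemma 2, this gives
$$\beta(q)\le4\iota(q)\le16\iota(p_0)\le1/2.$$

The event defining $\beta$ is increasing in the deleted set. For $p\le q$, taking the union of $\lfloor q/p\rfloor$ independent deletions shows that $(1-\beta(p))^{\lfloor q/p\rfloor}\ge1/2$. Hence
$$\beta(p)\le2p/q\le2p\,(1/p_0+\Sigma+5\Lambda/\alpha),$$
and this is trivially true for $p>q$.

Sum over $\alpha=p,2p,\dots$, and add one for $\alpha=0$. Each level with $p\ge I^{-2}$ has at most $c(1/p_0+\Sigma+\Lambda\ln I)$ alarms in expectation. On a deeper level, the expected number of intervals with at least two points is at most $I^2p$, and these numbers sum to at most 2. The expected cost given the data is thus at most
$$c\ln I\,(1/p_0+\Sigma+\Lambda\ln I).$$

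Take $1/p_0=c_1\eta^{-2}\Lambda^2\ln^2I$ with $c_1$ large. By Lemmas 3 and 4, with probability at least $1-\eta/2$ both $\iota(p_0)\le1/32$ and $\Sigma\le1/p_0$. Markov's inequality over the labels finishes the proof. □

### 2.2 Regression Estimation Learning Task

Vapnik bounds carry over from indicator functions to bounded real-valued ones. The savings above do not.

Given a distribution, $I$ and $n$, call a set $\mathcal F_0$ *hard* if for every procedure there is a nonempty $\mathcal F\subset\mathcal F_0$ on which, with probability above $1/200$, the procedure is wrong or uses more than $n/10$ trainings.

**Theorem 4.** *Let $y$ be uniform on $[0,1]$, and let $\mathcal F_0$ be the squared errors of the constant predictors $1/N,2/N,\dots,1$, where $N=I^4$. For large $I$, this set is hard for every $n$ in the classical scheme, and for every $n\le I/3$ in the non-stratified scheme.*

The proof is in Section 4.1.

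## 3 THE COST FOR AN INFINITE SET OF FUNCTIONS

### 3.1 Classification Learning Task

**Theorem 5.** *Let $\mathcal F$ be a countable, well-ordered set of indicator functions with Vapnik–Chervonenkis dimension $h\ge1$. Then Theorems 1, 2 and 3 hold with the respective costs*
$$c\,\eta^{-2}h^2\ln^4I\,\ln(n/\eta),\qquad c\,\eta^{-3}h^2\ln^5I,\qquad c\sqrt{Ih\ln I}\,\ln n.$$

*Proof.* On a finite set of points, only the first function with each restriction can be returned. The correctness claims therefore carry over.

For the costs, draw an i.i.d. pool of $I^2$ points, and draw the data from it uniformly with replacement. Given the pool, the data are i.i.d., and by Sauer's lemma at most $N=(I^2+1)^h$ functions can be returned. So the finite results apply, and we use them with $\eta/2$.

With probability at least $1/2$ no index is drawn twice. Given that event, the data are i.i.d. from the original distribution. This conditioning at most doubles failure probabilities and expected costs. □

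**Remark 3.** Consider a fixed finite structure of nested sets, as in SRM. Applying Theorem 5 to each set finds the complexity that cross-validation would select. At any fixed confidence, this takes a number of trainings polylogarithmic in $I$, whatever $n$ is.

### 3.2 Regression Estimation Learning Task

The predictors in Theorem 4 belong to the one-parameter family of constants. So Theorem 5 has no analogue for regression, even with one parameter.

## 4 EXAMPLES — TIGHTNESS CHECKS

### 4.1 Procedures That May Err

**Theorem 6.** *There is a constant $c_0>0$ such that the following holds whenever $h\ge2$, $2\le n\le c_0(h/\ln h)^2$ and $I\ge h^4$. Let $x$ be uniform on $h$ cells, and let $y$ be an independent fair bit. Then the set of all $2^h$ classifiers, in lexicographic order, is hard.*

Take $I$ of order $h^4$, $N=2^h$ and $\eta=1/400$. For the worst $n$, Theorems 1 and 6 place the cost between constant multiples of $h^2/\ln^2h$ and $h^2\ln^3h$.

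Theorems 4 and 6 both follow from an averaged block sensitivity argument (Nisan, 1991).

**Lemma 5.** *Put $t=\lceil2\log_2n\rceil+20$. Let $L_a$ be the list of the $t$ best functions of a finite set $\mathcal F_0$ on $[I]\setminus T_a$. Then $\mathcal F_0$ is hard, provided that:*

*(a) the lists are pairwise disjoint with probability at least $0.99$;*

*(b) any two distinct functions have different total errors on $m$ fresh points with probability at least $1/4$.*

*Proof.* Form $\mathcal F$ by keeping each function independently with probability $1/2$. A *state* consists of $\mathcal F$, the data, the test sets and the coins. It is *regular* if the lists are disjoint and each contains at least two members of $\mathcal F$. An irregular state has probability at most $0.01+n(t+1)2^{-t}\le0.02$.

From a regular state, draw an arrow to the state with $f_a$ removed whenever the runner-up of fold $a$ has a different test error from $f_a$. Only that fold's model changes, so $C$ changes along every arrow. The winner and runner-up are independent of their test points. By (b), the expected number of outgoing arrows is at least $0.23n$.

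A state with $\mathcal F\neq\emptyset$ *fails* if the procedure is wrong or uses more than $n/10$ trainings. Let $\phi$ be the probability of failure. From a state that does not fail, at most $n/10$ arrows remove a function that was returned during the run. Along every other arrow the run is unchanged, so that arrow ends in a failing state.

Toggling the membership of a given function preserves the measure. Hence
$$0.23n\le n\phi+n/10+E[\mathbf 1_{\rm fail}\cdot\text{number of incoming arrows}].$$
There are at most $\sum_aX_a$ incoming arrows, where $X_a$ counts the absent functions ranked above all present ones in fold $a$. Since $P(X_a\ge j)\le2^{-j}$, we have $EX_a^2\le3$.

By Cauchy–Schwarz, $0.13\le\phi+\sqrt{3\phi}$, so $\phi>1/200$. Some fixed nonempty $\mathcal F$ fails at least this often. □

*Proof of Theorem 4.* Two distinct constants almost surely have different test errors, which gives (b).

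The list $L_a$ lies within $t/N$ of the training mean of fold $a$. The test sets are distinct with probability $1-O(1/I)$. If $T_a\ne T_b$, the difference of the two training means has density at most $I$. So some two lists meet with probability $O(1/I)+O(n^2It/N)=o(1)$, which gives (a). □

*Proof of Theorem 6.* For small $c_0$, the assumptions force $h$ to be large and $m\ge h^2$.

Two classifiers differ on some cell. A test set hits this cell with probability at least $1-1/e$. Given this, their errors differ with probability at least $1/2$. This gives (b).

The best classifier of fold $a$ is the cellwise majority vote $v_a$, with ties resolved to 0. A classifier differing from $v_a$ in $j$ cells is beaten by the $2^j-1$ classifiers obtained by correcting some of those cells. So $L_a$ lies within Hamming distance $\log_2t$ of $v_a$. It remains to separate the $v_a$.

By Hoeffding and Chernoff bounds, with probability $1-o(1)$ as $h\to\infty$, every cell contains at most $2I/h$ data points and at least $m/(8h)$ points of each $T_b\setminus T_a$, $a\ne b$. Fix such inputs and test sets, and put $u=\sqrt{m/(8h)}$.

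In one cell, the vote sums of folds $a$ and $b$ are $X+Y$ and $X+Y'$. Here $X$, $Y$ and $Y'$ are independent sums of fair signs, over the common training points, $T_b\setminus T_a$ and $T_a\setminus T_b$ respectively. The votes differ if
$$Y'\le0,\qquad Y\ge u/2,\qquad-u/2<X\le0.$$
By standard binomial estimates, the first two events have probabilities bounded below by constants. The third has probability at least a constant times $u/\sqrt{2I/h}=1/(4\sqrt n)$.

The cells are independent, so the distance between $v_a$ and $v_b$ dominates a binomial variable with mean $h/(c\sqrt n)$. This mean is at least $100\ln h$ if $c_0$ is small. By the Chernoff bound, all distances exceed $50\ln h>2\log_2t$, except with probability $n^2h^{-12}$. This gives (a). □

### 4.2 Infallible Procedures

**Theorem 7.** *Let $B=\lfloor\min(n,I/n)/5000\rfloor$. There are a distribution and a set of two classifiers on which every infallible procedure uses at least $B$ trainings with probability at least $1/2$. Infallibility is needed only for sets of at most three classifiers.*

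Thus the dependence on $I$ in Theorem 3 is sharp up to the logarithm, at $n$ of order $\sqrt I$. By Theorem 2, the cost of an infallible answer falls back to polylogarithmic at $n=I$.

*Proof.* Assume $B\ge1$. Let $x$ be uniform on $[0,1]$, and independently let $P(y=1)=1/2-10/\sqrt I$. Take the two constant classifiers, with error vectors $f=(y_i)_i$ and $f'=\mathbf 1-f$.

By Hoeffding's inequality, with probability above $0.99$,
$$16\sqrt I\le\sum_{[I]}(f'-f)\le24\sqrt I,\qquad\sum_{T_a}(f'-f)\le15\sqrt I\quad\text{for all }a.$$
Then $f$ wins on the whole data set and in every fold.

A point lies in no test set with probability at most $1/e$. By Markov's inequality, the test sets cover at least a fifth of the correct points with probability at least $0.54$. All these events hold together with probability above $1/2$. Assume they do, so that at least $I/10$ correct points are covered.

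Suppose that a run uses fewer than $B$ trainings. We construct a third classifier that changes $C$ without changing the run.

Let $\mathcal W$ be the span of $\mathbf 1$ and the weight vectors used, so $\dim\mathcal W\le B$. By Auerbach's lemma, $\mathcal W$ has a basis $u^j$ with $\|u^j\|_1=1$ in which all coefficients of any $w\in\mathcal W$ have absolute value at most $\|w\|_1$. With $\tau_i=\sum_j|u^j_i|$, we get
$$|w_i|\le\tau_i\|w\|_1,\qquad\sum_i\tau_i\le B.$$

At most $I/20$ indices have $\tau_i>20B/I$. So some $T_a$ contains at least $m/20$ correct points with $\tau_i\le20B/I$. Choose a set $A$ of $8B$ of them, and put $\gamma=160B^2/I<1/3$.

On $\mathcal W$ we have $|\langle\mathbf 1_A,w\rangle|\le\gamma\|w\|_1$. By the Hahn–Banach theorem there is $v$ with $\|v\|_\infty\le\gamma$ such that $\mathbf 1_A-v$ is orthogonal to $\mathcal W$. Define
$$e=(1-\gamma)f+\gamma f'+\tfrac12(\mathbf 1_A-v)\in[0,1]^I.$$
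For every $w\in\mathcal W$,
$$\langle e,w\rangle\ge\min\{\langle f,w\rangle,\langle f',w\rangle\}.\tag{8}$$
The entries of $\mathbf 1_A-v$ sum to zero, so
$$\sum_{[I]\setminus T_a}(e-f)\le\gamma(24\sqrt I+m)-4B+\gamma m/2\le-3B.\tag{9}$$

We now round, as in (Beck and Fiala, 1981). Consider the polytope of vectors in $[0,1]^I$ that have the same inner products as $e$ with $\mathcal W$ and with $\mathbf 1_{T_a}$. A vertex has at most $B+1$ fractional coordinates. Round them up to get $g\in\{0,1\}^I$. The inputs are almost surely distinct, so $g$ is the error vector of a classifier. Add it last in the order.

The weights are nonnegative, so by (8) no training of the run returns $g$. By (9), $g$ beats $f$ in fold $a$. By (8) with $w=\mathbf 1$, it makes at least as many errors as $f$ on the whole data set. Hence in every fold that $g$ wins, its test error is strictly larger than that of $f$. So $C$ increases while the run is unchanged.

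There are only finitely many possible vectors $g$. For an infallible procedure, such short runs therefore have probability zero. □

## 5 SUMMARY

For classification by empirical risk minimization, the cost of exact cross-validation is controlled by capacity. About $h^2$ trainings suffice for every number of folds, and about $h^2$ are necessary for the worst one. Infallibility can raise the cost to about $\sqrt I$ at intermediate numbers of folds, but not for leave-one-out. For regression estimation, a constant fraction of the $n$ trainings can be necessary.

The constants are large, so the results describe growth rates and do not promise savings at five or ten folds. We have not determined the best logarithmic factors or the best dependence on $\eta$. It also remains open whether leave-one-out can be computed with about $h$ trainings.
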